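# Memoryless Counting Rules Need $n^{(1-o(1))n}$ Iterations to Solve Boolean Games in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Keywords:** Boolean Games, Pure Nash Equilibria, Decentralized Learning, Lower Bounds.

**Abstract:** When the goals of a Boolean game are jointly satisfiable, Win-Stay Lose-probabilistic-Shift (WSLpS) finds a Pareto optimal pure Nash equilibrium without memory and without revealing goals. We determine how far its worst-case speed can be improved in games with $n$ agents and one variable per agent. We consider all memoryless rules in which an agent sees its own goal and the variables in it, its own action, and how many of its neighbours are satisfied and unsatisfied. Every such rule needs $(\Omega(n/\log^2 n))^n$ expected iterations on some jointly satisfiable game, although there are only $2^n$ strategy profiles. WSLpS with fixed parameters $k$ and $\frac{k-1}{k}<\alpha<1$ needs at most $(O(n))^n$, so it is optimal in this class up to a factor $n^{o(n)}$. One bit of memory per agent lowers the worst case to $2^n\,\mathrm{poly}(n)$.

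## 1 INTRODUCTION

In a Boolean game (BG), each agent controls some propositional variables and wants a formula, its goal, to be true (Harrenstein et al., 2001; Bonzon et al., 2006). De Clercq et al. (2014) showed that agents can satisfy all goals, whenever this is possible, while keeping them private. In their algorithm, WSLpS, an agent asks some of those who depend on it whether they are satisfied. If one of them complains, it shifts its action at random. The following example shows how such behaviour can undo its own progress.

**Example 1**
Four agents control the variables $x_1,x_2,z_1,z_2$. Five other agents have the goals
$$z_1\wedge z_2,\quad (z_1\wedge z_2)\to x_1,\quad (z_1\wedge z_2\wedge x_1)\to x_2,\quad x_1\to z_1,\quad x_2\to z_2 .$$
Setting everything to true satisfies all five. However, a false $x_i$ attracts a complaint only while $z_1$ and $z_2$ are both true. Their owners hear the same complaint and cannot tell that it is not meant for them. Once $z_j$ has flipped, a true $x_j$ attracts a complaint too, and this complaint ceases when $x_j$ becomes false. So progress needs all $z$-variables to be right, whereas one wrong $z$-variable allows progress to be lost.

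De Clercq et al. name the absence of memory as an advantage of WSLpS, and they tune its parameters experimentally. They give no bound on the convergence time. One may hope for a much faster memoryless rule, for instance one that polls more neighbours, gives agents different speeds, or reacts far more strongly to two complaints than to one.

We show that such changes cannot remove the effect in Example 1. Our lower bound concerns games with $n$ agents and one variable each. It covers every *counting rule*: a memoryless rule that learns how many neighbours complain, but not which ones. The shift probabilities are arbitrary and may differ between agents. For every such rule there is a jointly satisfiable game on which it needs $n^{(1-o(1))n}$ expected iterations. WSLpS matches this exponent. The obstacle is the lack of memory, since with one stored bit and one poll per iteration, $2^n\,\mathrm{poly}(n)$ iterations suffice.

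Section 2 gives the definitions. We prove the lower bound in Section 3 and the two upper bounds in Section 4. Section 5 discusses related work and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Boolean Games

**Definition 2.1 (Boolean game (Bonzon et al., 2006))**
*A BG consists of agents $1,\dots,n$, a set $V$ of propositional variables, a partition $\pi_1,\dots,\pi_n$ of $V$, and formulas $\varphi_1,\dots,\varphi_n$ over $V$. Agent $i$ controls $\pi_i$ and has goal $\varphi_i$. In a unit BG, every $\pi_i$ is a singleton.*

A *profile* is a truth assignment to $V$. The *neighbourhood* $Neigh(i)$ consists of the agents whose goals depend on a variable in $\pi_i$. Its members other than $i$ are the *neighbours* of $i$. Agent $i$ *hears $u$ complaints* if exactly $u$ members of $Neigh(i)$ have a false goal.

A *solution* is a profile that satisfies all goals, and a BG with a solution is *solvable*. No agent can improve on a solution, and a solution Pareto dominates every non-solution. So the solutions of a solvable BG are exactly its Pareto optimal pure Nash equilibria (PNEs).

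### 2.2 WSLpS and Counting Rules

WSLpS (Mihaylov, 2012; De Clercq et al., 2014) has parameters $k\ge1$ and $\alpha$, and starts from a uniformly random profile. In each iteration, agent $i$ polls a uniformly random subset of $Neigh(i)$ of size $k'=\min(k,|Neigh(i)|)$. If all polled agents are satisfied, it keeps its action. If only $j<k'$ are, it flips each of its variables independently with probability $\max(\alpha-j/k',0)$.

We call the parameters *admissible* if $\frac{k-1}{k}<\alpha<1$. WSLpS then converges on solvable BGs (De Clercq et al., 2014, Proposition 3.3). The value $\alpha=1$ has to be excluded, because two agents with the common goal $a_1\leftrightarrow a_2$ could then flip forever.

**Definition 2.2 (Counting rule)**
*In a unit BG, the view of agent $i$ consists of $n$, $i$, $\varphi_i$, $|Neigh(i)|$, the current values of its own variable and of the variables on which $\varphi_i$ depends, and the number of complaints it hears. A counting rule assigns a probability to every view. In each iteration, all agents independently flip their variables with the probabilities assigned to their views.*

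On unit BGs, WSLpS is a counting rule for all $k$ and $\alpha$. So are its self-centered, combined and agent-dependent variants in (De Clercq et al., 2014), and so is every memoryless rule that acts on the anonymous answers to a uniformly random poll.

**Definition 2.3 (Worst-case convergence time)**
*A run has converged once its profile is a solution that never changes again. For a rule $R$, let $T_R(n)\in[0,\infty]$ be the supremum, over solvable unit BGs with $n$ agents, of the expected number of iterations to convergence from a uniformly random profile.*

## 3 A LOWER BOUND FOR ALL COUNTING RULES

Fix a large $n$ and a counting rule $R$ with $T_R(n)<\infty$. All constants below, including the threshold for $n$, are independent of $R$. Put
$$\ell=\lceil\log_2 n\rceil,\qquad K=\lfloor n/\ell\rfloor,\qquad d=3K .$$
We divide the agents into one *anchor*, $d$ *judges*, $d$ *padders* and $n-1-6K$ *actors*. The anchor controls the variable $q$. The anchor and all actors have goal $q$.

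For an actor $a$, let $p_a(v,u)$ be its flip probability when $q$ is true, $|Neigh(a)|=d$, its variable has value $v$, and it hears $u$ complaints. These numbers do not depend on the goals of the other agents, so we may inspect them before choosing those goals.

**Lemma 3.1**
*(i) A satisfied agent that has a neighbour and hears no complaint does not flip. (ii) $p_a(v,1)>0$ for every actor $a$ and value $v$.*

**Proof.** (i) Let agent $i$ have such a view in a profile $S$. Replace the goal of each neighbour of $i$ by the conjunction of all literals true in $S$. Replace the goal of every remaining agent other than $i$ by the literal of its own variable that is true in $S$. Now $S$ is the only solution, and the view of $i$ is unchanged. If $i$ could flip, the run would almost surely not converge.

(ii) Let one judge want the variable of $a$ to differ from $v$. Let $d-1$ padders want this variable to imply $q$, and give all other agents goal $q$. Start with $q$ true and the variable of $a$ at $v$. By (i), $q$ stays true. If $p_a(v,1)=0$, no solution is ever reached. □

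The *speed* of actor $a$ is $s_a=\max_v p_a(v,1)$, and $v_a$ is a value attaining this maximum. We call $a$ *calm* if $s_a\le1/2$. Its *acceleration* is
$$\lambda_a=p_a(\neg v_a,2)/s_a .$$
Unless stated otherwise, we identify $a$ with the literal that is true when its variable has value $v_a$. Under one complaint, a true actor thus turns false with probability $s_a$, and a false one turns true with probability at most $s_a$. In formulas, a set of actors stands for the conjunction of its members.

**Definition 3.1 (Ladder game)**
*Let $m\in\{1,2\}$. Choose disjoint non-empty sets of actors: gates $C_0,\dots,C_L$ and rungs $X_{h,i}$, for $1\le h\le m$ and $1\le i\le H$, where $L+1+2mH\le d$. The rungs with first index $h$ form ladder $h$. Give each rung its own flag $z_{h,i}\in C_0$. Distinct judges receive the goals*
$$\begin{aligned}
J_j&=(C_0\wedge\dots\wedge C_{j-1})\to C_j\qquad(0\le j\le L),\\
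B_{h,i}&=(C_0\wedge\dots\wedge C_L\wedge X_{h,1}\wedge\dots\wedge X_{h,i-1})\to X_{h,i},\\
D_{h,i}&=\Big(\bigvee_{x\in X_{h,i}}x\Big)\to z_{h,i},
\end{aligned}$$
*and the other judges receive $q$. The $t$-th padder has goal $Y_t\to q$, where $Y_t$ is the set of chosen actors that occur in at most $d-t$ goals of judges.*

Making $q$ and all actors true gives a solution. Thanks to the padders, every chosen actor has exactly $d$ neighbours.

We start with $q$ true and all members of all rungs false. By Lemma 3.1, $q$ stays true. Hence only the goals $J$, $B$ and $D$ cause complaints, and a chosen actor moves only if it hears one. A rung is *alive* if one of its members is true, and *dead* otherwise. We *stop* the run as soon as a top rung $X_{h,H}$ is alive. No solution is reached before this.

A profile is *open* if all gates are true, and *closed* otherwise. Before the stop, the following facts are immediate from the goals.

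- **(F1)** In a closed profile, exactly one $J_j$ is false and every $B_{h,i}$ is true. In an open profile, the only false goals are one $B_{h,i}$ in each ladder.
- **(F2)** A member of $C_0$ hears one complaint in a closed profile and $m$ in an open one. The only exception is a false flag of a rung that is alive, which hears two.
- **(F3)** The members of a rung all hear no complaint or all hear exactly one. In the latter case the rung is *exposed*. A rung that is alive and has a false flag is exposed. A dead rung is exposed only if the profile is open and all lower rungs of its ladder are entirely true.

A rung is *born* at time $t$ if it is dead at $t-1$ and alive at $t$. Its *life* consists of the times from $t$ up to, but excluding, its death or the stop. The *offspring* of this birth is the number of times $t'$ in the life such that the next rung of the ladder is born at $t'+1$.

**Lemma 3.2**
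*Suppose that for every rung below the top and every $t$, the expected offspring is at most $r>0$, given the history up to time $t-1$ and given that the rung is born at time $t$. Then the expected time until the stop is at least $r^{-(H-1)}/8$.*

**Proof.** Fix a ladder, and let $b_i$ be the expected number of births of its $i$-th rung up to time $T$. Clearly $b_1\le T$. By (F3), each birth of rung $i+1$ is counted in the offspring of an earlier birth of rung $i$, so $b_{i+1}\le rb_i$. The run therefore stops by time $T$ with probability at most $2Tr^{H-1}$. Take $T=\lfloor r^{-(H-1)}/4\rfloor$. □

To bound the offspring, we first show that many calm actors are rarely true together, and that lives are not too long.

**Lemma 3.3**
*Let $a$ be calm, let $0<s\le s_a$ and let $0\le\tau\le\lceil1/s\rceil$. Consider the two-state Markov chain that $a$ follows under one complaint. From either initial value, it is true after $\tau$ steps with probability at most $1-s\tau/4$.*

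**Proof.** Put $s'=p_a(\neg v_a,1)\le s_a$ and $\theta=1-s_a-s'\in[0,1-s]$. Starting from false and from true, the probabilities are respectively
$$\frac{s'}{s_a+s'}(1-\theta^\tau)\le\frac12\qquad\text{and}\qquad 1-\frac{s_a}{s_a+s'}(1-\theta^\tau)\le1-\frac{1-e^{-s\tau}}2 .$$
Both are at most $1-s\tau/4$, because $s\tau\le3/2$ and $1-e^{-\xi}\ge\xi/2$ on $[0,3/2]$. □

Actors flip independently. So for $K$ calm actors with speeds at least $s$, from any profile and for $\tau\le\lceil1/s\rceil$,
$$P(\text{each hears one complaint in each of the next }\tau\text{ iterations, and all end up true})\le e^{-Ks\tau/4}.\tag{1}$$
For $\tau=\lceil1/s\rceil$ this is at most $e^{-K/4}$.

**Lemma 3.4**
*Let a rung consist of $b$ calm actors with speeds at least $\sigma>0$. Let its flag $z$ satisfy $s_z\ge\sigma$ and $\lambda_z\le\Lambda$, where $\Lambda\ge1$. Count all times in a life of the rung if $m=1$, and only the closed times if $m=2$. Whatever the profile at birth, the expected count is at most $5\Lambda4^b/\sigma$.*

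**Proof.** Let $A$ and $A'$ be the numbers of counted times at which $z$ is false and true, respectively.

Observed at its exposures, the rung consists of $b$ independent chains as in Lemma 3.3. From any state, $\lceil1/\sigma\rceil$ steps leave all of them false with probability at least $4^{-b}$. The rung is exposed at every time counted by $A$, so $E[A]\le4^b\lceil1/\sigma\rceil\le2\cdot4^b/\sigma$.

By (F2), $z$ flips with probability $s_z$ at each time counted by $A'$, and with probability $\lambda_zs_z$ at each time counted by $A$. All times in the life with $z$ false are closed, so $A$ counts all of them. The flips of $z$ alternate in direction, whence
$$s_zE[A']\le1+\Lambda s_zE[A].$$
Thus $E[A+A']\le1/\sigma+(1+\Lambda)\cdot2\cdot4^b/\sigma\le5\Lambda4^b/\sigma$. □

A rule can resist a single simple ladder in two ways. Actors that flip almost surely can leave and re-enter an open profile in lockstep. Flags with a huge acceleration can return before their rungs suffer. The proof meets the first defence with a binary counter, and it turns the second against the rule by using two ladders.

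**Theorem 3.5**
*There are absolute constants $c>0$ and $n_0$ such that every counting rule $R$ satisfies*
$$T_R(n)\ge\Big(\frac{c\,n}{\log^2n}\Big)^n\qquad\text{for all }n\ge n_0 .$$

**Proof.** We may assume $T_R(n)<\infty$. We construct a ladder game to which Lemma 3.2 applies with
$$r^{-(H-1)}\ge2^{-12n}\Big(\frac K{9\ell}\Big)^n.\tag{2}$$
This suffices, since a random profile has the required initial form with probability at least $2^{-n}$. When we analyse a birth, we shift time so that it occurs at time 1. By (F3), the profile at time 0 is open, and offspring arises only from open times.

*Case 1: at least $3K$ actors are not calm.*

We use only such actors. Take $m=1$ and $H=K$ rungs with one actor each. Let $C_0$ consist of the $K$ flags, and add $L=\ell$ gates of size $g=\lfloor K/\ell\rfloor$.

Call an iteration a *slip* if some gate $C_j$ with $j\ge1$ is true, its members hear a complaint, and it remains true. These members then hear exactly one complaint. So each iteration is a slip with probability at most $\ell2^{-g}$. By independence, this also holds for the iteration of the birth.

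Consider the counter $\sum 2^{j-1}$, where the sum runs over the true gates $C_j$ with $j\ge1$, and suppose that there are no slips. The counter is 0 at time 1. If $J_0$ is false, the next iteration leaves it unchanged. If $J_j$ is false for some $j\ge1$, then $C_1,\dots,C_{j-1}$ turn from true to false and the gates above $C_j$ do not move. So from a closed profile the counter grows by at most 1. In an open profile it equals $2^\ell-1\ge n-1$. Hence none of the times $1,\dots,n-1$ is open.

Moreover, the life ends within any two iterations with probability at least $1/4$. Indeed, a true flag turns false with probability above $1/2$, and a rung with a false flag dies with probability above $1/2$. We can therefore take
$$r=n^2\ell\,2^{-g}+\sum_{\tau\ge n}(3/4)^{\lfloor(\tau-1)/2\rfloor}=2^{-\Omega(n/\ell^2)} .$$
Then $r^{-(H-1)}=2^{\Omega(n^2/\ell^3)}$, which implies (2).

In the remaining cases, at least $n-9K$ actors are calm. List them by non-increasing speed. Call the first $K$ the *mixers*, the next $K+1$ the *reserve*, and the others *slow*. Let $w$ be a member of the reserve with the largest acceleration.

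*Case 2: $\lambda_w\le2^{\sqrt n}$.*

Take $m=1$ and $L=0$. Cut the list of slow actors into consecutive rungs of size $\ell$, fastest first, and discard the remainder. Then $H\le K$ and $(H-1)\ell\ge n-12K$. Let $C_0$ consist of the mixers and $H$ flags from the reserve.

Consider a birth of a rung $X$ below the top. Let $\sigma$ be the least speed in $X$, let $s\ge\sigma$ be the least speed of a mixer, and put $\rho=\lceil1/s\rceil$. A time $\tau$ can yield offspring only if all mixers and all members of $X$ are true. It then does so with probability at most $\ell\sigma$, because the next rung has speeds at most $\sigma$.

First let $1\le\tau\le\rho$. Realize the run by letting each actor draw an independent uniform number from $[0,1]$ in each iteration, and flip if the number is below its flip probability. By (F2), the mixers always hear one complaint, so their values depend only on their own numbers.

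Condition further on which member of $X$ is the first, in a fixed order, among those that flip at the birth. For $X$ to be entirely true at time $\tau$, each of the other $\ell-1$ members must draw a number below $s$ in one of the first $\tau$ iterations. These events are independent of each other and of the mixers. Each has probability at most $s\tau$, since learning that a member did not flip can only lower this probability. By (1), the times $\tau\le\rho$ contribute an expected offspring of at most
$$\sum_{\tau\ge1}\ell s\,(s\tau)^{\ell-1}e^{-Ks\tau/4}\le\ell\Big(\frac{8\ell}K\Big)^{\ell-1}\sum_{\tau\ge1}s\,e^{-Ks\tau/8}\le\Big(\frac{8\ell}K\Big)^{\ell}.$$
Here we used $\xi^{\ell-1}e^{-K\xi/8}\le(8\ell/K)^{\ell-1}$ for $\xi\ge0$.

Now let $\tau>\rho$. If $\tau$ belongs to the life, so does $\tau-\rho$. Apply (1) from time $\tau-\rho$, sum over $\tau$, and use Lemma 3.4 with $\Lambda=2^{\sqrt n}$. These times contribute at most
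$$\ell\sigma\cdot e^{-K/4}\cdot5\cdot2^{\sqrt n}4^\ell/\sigma=2^{-\Omega(n/\ell)} .$$
As $(8\ell/K)^\ell\ge2^{-\ell^2}$, we can take $r=(9\ell/K)^\ell$. Then $r^{-(H-1)}\ge(K/(9\ell))^{n-12K}$. This gives (2), because $K/(9\ell)\le2^\ell$ and $K\ell\le n$.

*Case 3: $\Lambda:=\lambda_w>2^{\sqrt n}$.*

Take $m=2$ and $H=\lfloor K/2\rfloor$. Each rung is one slow actor, and speeds do not increase up a ladder. Let $C_0$ consist of the mixers and $2H$ flags from the reserve other than $w$. Let $L=1$ and $C_1=\{w\}$, where we *reverse* the literal of $w$: it is true when its variable has value $\neg v_w$. Then $w$ behaves as follows.

- If $w$ is true, it moves only in an open profile. There it hears two complaints and flips with probability $\Lambda s_w$.
- If $w$ is false, it moves only when $C_0$ is true. It then hears one complaint and flips with probability $s_w$.

Consider a life of a rung of speed $\sigma$ below the top. By Lemma 3.4, its expected number of closed times is at most $20\Lambda/\sigma$. Let $O$ be its number of open times. Let $Q$ be its number of *returns*, that is, times in the life at which $w$ is false and flips in the next iteration. Returns are closed times, so $E[Q]<\infty$. The flips of $w$ alternate in direction, so
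$$\Lambda s_wE[O]\le E[Q]+1.\tag{3}$$

A *spell* is a maximal interval of the life in which $w$ is false. There are at most $Q+1$ spells. During a spell the mixers hear one complaint, and a return requires all of them to be true. Apply (1) with $s=s_w$, and put $\rho=\lceil1/s_w\rceil$. Whatever its first profile, a spell has a return among its first $\rho+1$ times with probability at most
$$\sum_{\tau=0}^{\rho}s_we^{-Ks_w\tau/4}\le s_w+\frac4K\le\frac23 .$$
Any other return comes $\rho$ iterations after a time in the same spell, which is a closed time of the life. Applying (1) from that time gives
$$E[Q]\le\tfrac23(E[Q]+1)+s_we^{-K/4}\cdot20\Lambda/\sigma .$$
Hence $E[Q]+1\le3+60\Lambda s_we^{-K/4}/\sigma$.

An open time yields offspring with probability at most $\sigma$, and $\sigma\le s_w$. By (3), the expected offspring is at most
$$\sigma E[O]\le3/\Lambda+60e^{-K/4}\le2^{2-\sqrt n}=:r .$$
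Then $r^{-(H-1)}=2^{\Omega(n^{3/2}/\ell)}$, which implies (2). □

The ladder games are easy for a central solver. After negating some variables, every goal is a conjunction of Horn clauses, so unit propagation finds a solution.

## 4 UPPER BOUNDS

We first show that WSLpS almost attains the lower bound. The argument makes the convergence proof of De Clercq et al. (2014) quantitative, and it allows any number of variables per agent.

**Proposition 4.1**
*Let $k,\alpha$ be admissible and put $\gamma=\min(\alpha-\frac{k-1}k,\,1-\alpha)$. On a solvable BG and from any profile, the expected number of iterations of WSLpS to convergence is at most*
$$n\,\gamma^{-(k+1)|V|}\prod_{i=1}^n\max(1,|Neigh(i)|).$$

**Proof.** Fix a solution $S^*$. In the *guided run*, each agent that hears a complaint adopts its values in $S^*$, and all other agents stay. One iteration after a goal is false, all variables on which it depends agree with $S^*$, and they do so forever. So each goal is false at most once, and the guided run reaches a solution within $n$ iterations.

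We bound the probability that WSLpS follows this run. Consider an agent with $b$ variables and a neighbourhood of size $\delta\ge1$. If it hears $u$ complaints, its poll finds one with a probability $f$ such that $u/\delta\le f\le ku/\delta$. In that event, each assignment to its variables is chosen with probability at least $\gamma^b$.

The agent therefore stays with probability at least $1-f+f\gamma^b\ge\gamma^{bf}$, by convexity. Along the guided run the values of $u$ sum to at most $\delta$, so those of $f$ sum to at most $k$. All stays together thus contribute a factor of at least $\gamma^{bk}$. The agent has to move at most once, which contributes at least $\gamma^b/\delta$.

Multiplying over the agents bounds the probability of reaching a solution in any $n$ consecutive iterations. WSLpS never leaves a solution, so the claim follows. □

**Corollary 4.2**
*For all fixed admissible $k$ and $\alpha$, we have $T_{\mathrm{WSLpS}}(n)=n^{(1+o(1))n}$. No counting rule improves on this by more than a factor $(O(\log^2n))^n$.*

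Now let each agent store one bit, and consider the following rule. In every iteration, the agent redraws its bit uniformly with probability $1/(4n^3)$. It then polls one uniformly random member of its neighbourhood, if there is one. If that member is unsatisfied, the agent copies the bit into its variable.

**Proposition 4.3**
*On a solvable unit BG and from any initial state, this rule converges in $O(2^nn^3\log n)$ expected iterations.*

**Proof.** Fix a solution $S^*$. With probability at least $1/2$, all agents redraw within $\lceil4n^3\ln(2n)\rceil$ iterations. Given this, the bits then spell $S^*$ with probability $2^{-n}$. With probability at least $1/2$, nobody redraws in the next $2n^2$ iterations.

In such a period, the number of variables that disagree with $S^*$ never grows. A false goal depends on such a variable, whose owner polls the holder of that goal with probability at least $1/n$. So with these bits fixed, a solution is reached in at most $n^2$ expected iterations, and hence within the period with probability at least $1/2$.

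Each block of $O(n^3\log n)$ iterations therefore succeeds with probability at least $2^{-n}/8$, and solutions are never left. □

For agents that observe only their views, further memory saves at most a polynomial factor. To see this, let agent 1 want a uniformly random assignment to the variables of agents $3,\dots,n$, and let all other agents want the variable of agent 2 to be true. Until agent 1 is satisfied, the views of the others do not depend on the assignment. So $\Omega(2^n)$ expected iterations are needed.

## 5 RELATED WORK

The closest work is (De Clercq et al., 2014), which proves convergence of WSLpS and observes on random games that, with an agent-dependent $\alpha$, more polling speeds it up. Corollary 4.2 does not contradict these experiments, but it shows that the leading exponent of the worst case is the same for all fixed admissible parameters. In (De Clercq et al., 2017), exact and heuristic solvers for BGs are compared experimentally. We know of no earlier super-exponential lower bound for WSLpS.

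In (Duffy et al., 2013), each variable of a constraint satisfaction problem senses only whether all its constraints hold. For their learning algorithm with fixed parameters and domain size, the authors prove an upper bound of $\exp(O(n^2))$ for $n$ variables. Their proof also steers the run towards a fixed solution. What Proposition 4.1 adds to this idea is that, under WSLpS, the cost of keeping an agent still does not grow with the length of the run.

In (Hart and Mas-Colell, 2006) and (Jaggard et al., 2014), the question is how much recall uncoupled dynamics need in order to converge to a PNE at all. Lemma 3.1(i) adapts an argument from that literature. Hart and Mansour (2010) derive exponential lower bounds on convergence time from communication complexity. Such an argument cannot give Theorem 3.5, since all goals of a unit BG can be transmitted in $n2^n$ bits.

Lower bounds against whole classes of memoryless sampling rules are known for spreading one bit through a population (Becchetti et al., 2023; D'Archivio and Vacus, 2024). Our model is similar in spirit, and we also choose the hard instance after seeing the rule. The bounds for that task are polynomial.

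Finally, WSLpS resembles local search methods that change variables of violated clauses (Papadimitriou, 1991; Schöning, 1999). Exponential lower bounds are known for particular methods of this kind, see e.g. (Gao et al., 2026). The stored bits in Proposition 4.3 play the role of the random restarts in Schöning's algorithm. A worst case of order $n^n$ is also known for the (1+1) evolutionary algorithm (Droste et al., 2002). There it concerns a single algorithm, which must flip all bits at once to leave a local optimum.

## 6 CONCLUSION

On solvable BGs with $n$ agents and one variable each, the best worst-case convergence time of a memoryless counting rule is $n^{(1+o(1))n}$. WSLpS attains it with any fixed admissible parameters. One bit of memory per agent reduces it to $2^n$, up to a polynomial factor.

Two questions remain open. Our bounds for memoryless rules differ by a factor $O(\log^2n)$ in the base. In addition, the lower bound does not cover rules that use the identities of the complaining neighbours or know the whole dependency graph.
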